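# How Wide Must the Beam Be? Worst-Case Width Thresholds for Diverse Plan Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search has been proposed for selecting $k$ diverse plans from a pool of $n$, with the beam width as a way to spend more time for better solutions. Its known approximation ratio, however, is the same at every width. We ask how wide the beam must be before it guarantees more than greedy search. For the minimum pairwise distance we give the exact answer for all $n>k\ge3$. Under worst-case tie-breaking, the ratio is exactly $1/2$ below an explicit Turán-type width and exactly $1$ from that width on. This holds for general metrics and for the stability distance used in planning. For the sum of pairwise distances in general metrics, with $n$ large relative to $k$, width $n^j$ has ratio $1/2+\Theta(j^2/k^2)$ for $1\le j<k$. Finally, we show that under the stability distance a better guarantee needs no beam. If some $k$ plans have pairwise distance at least $\delta$, a scan of the pool from small plans to large ones finds $k$ plans with pairwise distance at least $2\delta/(4-\delta)$. Improving this bound is NP-hard for every rational $\delta\le4/5$.

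## 1 Introduction

A planner is often asked for several plans that differ from one another, for example because the user's preferences are only partly known (Nguyen et al. 2012). Two-stage planners first generate a large pool and then select $k$ plans from it (Katz and Sohrabi 2020). Zhong, Shati, and Cohen (2024) proposed beam search for the selection stage. In their experiments, average solution value rises with the width. Their guarantee for each diversity function is $1/2$ at every width, which is also the guarantee of greedy search.

A beam that holds every subset is exact, so the guarantee must improve at some width. In this work, we ask where and how quickly it does. We make the following contributions:

- For the minimum distance, we show that the worst-case ratio jumps from $1/2$ to $1$ at a single width, which we compute for all $n>k\ge3$. For fixed $k$, it is asymptotic to $(n/(k-1))^{k-1}$.
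- For the sum of distances in general metrics, we show that the improvement is gradual. For large $n$, the gain over $1/2$ is quadratic in the exponent of the width. It is therefore smaller in order than the linear gain from adding plans in batches.
- For the minimum stability distance, we give a polynomial-time algorithm with ratio $2/(4-\delta)$, where $\delta$ is the optimal diversity. This beats every beam below the threshold in the worst case. Its distance guarantee is optimal for rational $\delta\le4/5$ unless P = NP. We also extend it to bi-criteria objectives.

## 2 Background

Let $\Pi$ be a pool of $n$ plans, and let $n>k\ge3$. A *metric* $d$ on $\Pi$ is non-negative, symmetric, zero on the diagonal, and satisfies the triangle inequality. Distinct plans may be at distance zero. The *stability distance* is the metric

$$d(\pi,\pi')=\frac{|A(\pi)\,\triangle\,A(\pi')|}{|A(\pi)\cup A(\pi')|},$$

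where $A(\pi)$ is the non-empty set of actions of $\pi$. We call $|A(\pi)|$ the *size* of $\pi$. The multi-set version reduces to this one by numbering the repetitions of each action. Every family of non-empty action sets occurs as a pool: let each action have no precondition and achieve the goal.

### 2.1 Diverse Plan Selection

We write $h_{min}(S)$ and $h_{sum}(S)$ for the minimum and the sum of $d$ over unordered pairs in $S$. Each plan has a quality $c(\pi)\ge0$ that decreases with its cost. We write $g_{min}(S)$ and $g_{sum}(S)$ for the minimum and the sum of the qualities in $S$. The task is to maximize $\alpha g(S)+\beta h(S)$ subject to $|S|=k$, where $\alpha,\beta\ge0$.

For $h_{min}$, greedy search has ratio $1/2$, and doing better in general metrics is NP-hard (Ravi, Rosenkrantz, and Tayi 1994). Gollapudi and Sharma (2009) obtained $1/2$ with a minimum-quality term. Fahrbach et al. (2024) combined distance thresholds with submodular quality, in a model that allows fewer than $k$ items.

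For $h_{sum}$, Birnbaum and Goldman (2006) showed that greedily adding $b$ points at a time has ratio at least $\frac12+\frac{b-1}{2k-2}$ when $b$ divides $k$. Borodin, Lee, and Ye (2012) extended the ratio $1/2$ to submodular quality. For distances of negative type, which include stability, local search achieves $1-O(1/k)$ for $h_{sum}$ (Cevallos, Eisenbrand, and Zenklusen 2019). We know of no earlier ratio above $1/2$ for $h_{min}$ under stability.

### 2.2 Beam Search

We use the algorithm of Zhong, Shati, and Cohen (2024), scored by a diversity function. The *candidates* at level 2 are all pairs of plans. The beam $B_t$ consists of the $m$ best candidates at level $t$, or all of them if there are fewer than $m$. The candidates at level $t+1$ are the distinct sets obtained by adding one plan to a member of $B_t$. The output is the best member of $B_k$. Width $m=1$ is greedy search. A wider beam can return a worse solution, here as in other search problems (Lemons et al. 2022).

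Let $\rho_{min}(n,k,m)$ and $\rho_{sum}(n,k,m)$ be the infimum of output value divided by optimal value for the two diversity functions. The infimum ranges over all metrics on $n$ plans with positive optimum and all ways of breaking ties. Under random tie-breaking, it is the ratio that holds with probability one. Zhong, Shati, and Cohen (2024) proved that both ratios are at least $1/2$.

## 3 Approximation Guarantees as a Function of Width

In this section, we treat $h_{min}$ (Section 3.1) and then $h_{sum}$ (Section 3.2). Table 1 summarizes these results and those of Section 4. All proofs appear in the appendix.

| Objective | Distance | Method and conditions | Ratio | Origin |
|---|---|---|---|---|
| $h_{min}$ | metric or stability | beam, $m<W(n,k)$ | exactly $1/2$ | Theorem 1 |
| $h_{min}$ | metric or stability | beam, $m\ge W(n,k)$ | $1$ | Theorem 1 |
| $h_{sum}$ | metric | beam, $m<n-3k$, $n>5k$ | exactly $\frac12+\frac1{k(k-1)}$ | Theorem 2 |
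| $h_{sum}$ | metric | beam, $m=n^j$, $1\le j<k$, large $n$ | $\frac12+\Theta(j^2/k^2)$ | Theorem 2 |
| $h_{min}$, alone or with $g_{min}$ | stability | scan | $\ge 2/(4-\delta)$ | Corollary 1 |
| $h_{min}$ with $g_{sum}$ | stability | scan, costs ordered by size | $\ge 2/(4-\delta)$ | Corollary 1 |
| $h_{min}$ with $g_{sum}$ | stability | scan, arbitrary costs | $\ge 4/(8-\delta)$ | Corollary 1 |

Table 1: Worst-case ratios. Here $\delta$ is the value of $h_{min}$ on an optimal solution.

### 3.1 A Sharp Threshold for the Minimum Distance

Join two plans when their distance is at least the optimal value. The optimal solutions are then the $k$-cliques of this graph. Call a clique *live* if it is contained in a $k$-clique, and *dead* otherwise. Beam search prefers cliques to all other sets, so it can fail only if dead cliques fill the whole beam. We therefore count them.

Let $T_t(N)$ be the number of $t$-cliques in the complete $(k-1)$-partite graph on $N$ vertices whose parts are as equal as possible. Zykov (1949) showed that a graph with no $k$-clique has at most $T_t(N)$ cliques of size $t$. Our graph does contain a $k$-clique, and may contain many. We adapt Zykov's symmetrization to this case.

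**Lemma 1.** *If a graph on $n$ vertices contains a $k$-clique, then for $2\le t<k$ it has at most $T_t(n-1)-\binom{k-1}{t}$ dead $t$-cliques.*

Define

$$W(n,k)=1+\max_{2\le t<k}\left(T_t(n-1)-\binom{k-1}{t}\right).$$

The extremal graph for Lemma 1 can be realized by plans so that all its missing edges have about half the optimal length. This yields Theorem 1.

**Theorem 1.** *For all $n>k\ge3$ and $m\ge1$,*

$$\rho_{min}(n,k,m)=\begin{cases}1/2,& m<W(n,k),\\ 1,& m\ge W(n,k).\end{cases}$$

*The same holds if only stability distances are allowed. If $n>(k-1)^2$, then $W(n,k)=T_{k-1}(n-1)$, the product of the $k-1$ part sizes.*

The instances for Theorem 1 use unfavorable ties and have a small optimum. At slightly smaller widths, neither feature is needed.

**Proposition 1.** *Let $\delta\in(0,1)$ be rational and let $n\ge(k-1)^2+2$. There is a pool of $n$ plans whose optimal $h_{min}$ under stability is $\delta$, and on which beam search returns value $\delta/2$ for every $m\le T_{k-1}(n-2)$ and every tie-breaking rule.*

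The experiments of Zhong, Shati, and Cohen (2024) use $n=1000$, $k=5$ and $m\le128$. For this $n$ and $k$, the threshold is $W=3{,}890{,}625{,}000$, about a tenth of the exhaustive width $\binom{1000}{4}$. Proposition 1 applies up to width $3{,}875{,}062{,}500$.

### 3.2 A Quadratic Law for the Sum of Distances

For $h_{sum}$, a good partial solution keeps its value as plans are added. Width $n^j$ finds the best set of $j+1$ plans, which gives a head start on $\binom{j+1}{2}$ of the $\binom k2$ pairs. One might expect the beam to gain further on the pairs added later. Theorem 2 shows that, in the worst case, the head start accounts for the whole gain up to a constant factor.

**Theorem 2.** *Let $n>k\ge3$ and $1\le j<k$.*

*(a) If $m\ge n^j$, or if $j=1$ and $m$ is arbitrary, then $\rho_{sum}(n,k,m)\ge\frac12+\frac{j(j+1)}{2k(k-1)}$.*

*(b) If $n$ is sufficiently large in terms of $k$ and $m\le n^j$, then $\rho_{sum}(n,k,m)\le\frac12+\frac{(4j+1)^2}{k(k-1)}$.*

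*(c) If $n>5k$ and $m<n-3k$, then $\rho_{sum}(n,k,m)=\frac12+\frac1{k(k-1)}$.*

*The upper bounds hold under every tie-breaking rule.*

The instance for (b) fills the beam twice. First, cliques of a sparse random graph push out the subsets of the optimal solution. These cliques have good extensions of their own, so a second family then pushes them out. The second family leads only to poor solutions.

For large $n$ and $26/(k(k-1))\le\varepsilon\le1/2$, it follows that the least width guaranteeing $1/2+\varepsilon$ is $n^{\Theta(k\sqrt\varepsilon)}$. The batch algorithm of Birnbaum and Goldman (2006) needs only batches of size $O(1+k\varepsilon)$. In particular, for even $k$ and large $n$, adding two plans at a time has a strictly better guarantee than width $n^j$ whenever $(4j+1)^2<k/2$.

## 4 A Better Guarantee from Plan Sizes

The instance of Proposition 1 relies on a large plan whose actions are the union of those of two optimal plans. It lies at distance $\delta/2$ from both. A small plan cannot be this close to both. Let

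$$\varphi(\delta)=\frac{2\delta}{4-\delta}.$$

**Lemma 2.** *Let $\delta\in(0,1]$, and let plan $x$ be no larger than plans $y$ and $z$. Under stability, if $d(x,y)<\varphi(\delta)$ and $d(x,z)<\varphi(\delta)$, then $d(y,z)<\delta$.*

This suggests Algorithm 1. Scanning with a distance threshold is standard; see, for example, Fahrbach et al. (2024). Ordering vertices so that each has few independent later neighbors is also a known technique (Ye and Borodin 2012). What is new here is that the order by size permits a threshold above $\delta/2$.

**Algorithm 1: Size-Ordered Scan**
**Input:** A pool $\Pi$, a cardinality $k$, a target $\delta\in(0,1]$

1. Sort $\Pi$ by non-decreasing size, breaking ties by non-decreasing cost.
2. $S\leftarrow\emptyset$.
3. For each $\pi$ in this order, add $\pi$ to $S$ if $d(\pi,\pi')\ge\varphi(\delta)$ for all $\pi'\in S$.
4. Return $S$ as soon as $|S|=k$. Report failure if the pool runs out.

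**Theorem 3.** *Under stability, let $O$ be any set of $k$ plans with $h_{min}(O)\ge\delta$. Algorithm 1 evaluates $O(nk)$ distances and returns $k$ plans with $h_{min}\ge\varphi(\delta)$. For every $i$, its $i$-th plan comes no later in the scan than the $i$-th plan of $O$.*

The last statement lets us account for quality. We say that costs are *ordered by size* if a smaller plan never costs more than a larger one. This holds for unit-cost actions under multi-set stability.

**Corollary 1.** *Under stability, let $O$ maximize $\alpha g+\beta h_{min}$ and let $\delta=h_{min}(O)$. Without knowing $\delta$, one can achieve in polynomial time:*

*(a) ratio $2/(4-\delta)$, if $\alpha=0$, or $g=g_{min}$, or $g=g_{sum}$ with costs ordered by size;*

*(b) ratio $4/(8-\delta)$, if $g=g_{sum}$ with arbitrary costs.*

Both ratios exceed $1/2$ whenever $\delta>0$. Zhong, Shati, and Cohen (2024) give $1/4$ for the two bi-criteria objectives. The function $\varphi$ cannot be improved on most of its range.

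**Theorem 4.** *For every fixed rational $\delta\in(0,4/5]$, it is NP-hard to distinguish pools whose optimal $h_{min}$ under stability is at least $\delta$ from pools where it is at most $\varphi(\delta)$. Here $k$ is part of the input, and all plans have the same size and cost.*

## 5 Discussions and Future Work

Our results concern the worst case, and they are consistent with the average gains observed for small widths. They show that those gains cannot be turned into a better general guarantee at such widths.

Several questions remain. The bounds in Theorem 2(a) and (b) differ by a constant factor in the gain over $1/2$. Their upper bounds use general metrics and need not hold for stability. We have no matching hardness for Algorithm 1 when $\delta>4/5$, and we do not know whether Corollary 1(b) is optimal. Finally, our width results concern beams scored by diversity alone.

## 6 Conclusion

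We determined how much beam width is needed for a better worst-case guarantee in diverse plan selection. For the minimum distance, there is a single threshold at which the ratio jumps from $1/2$ to $1$. For the sum of distances in large general metrics, the gain is quadratic in the exponent of the width. For the minimum stability distance, considering small plans first beats $1/2$ in polynomial time.

## Appendix: Proofs

We use the following observation several times.

**Lemma 3.** *For $a\le t\le b$, let $\mathcal F_t$ be a family of $t$-sets. Suppose that:*

1. *every member of $\mathcal F_a$ is a candidate at level $a$;*
2. *at each level $t$, every member of $\mathcal F_t$ scores strictly higher than every candidate outside $\mathcal F_t$;*
3. *for $t<b$, every member of $\mathcal F_{t+1}$ contains a member of $\mathcal F_t$, and every member of $\mathcal F_t$ lies in at least $t+1$ members of $\mathcal F_{t+1}$.*

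*If $|\mathcal F_b|\ge m$, then $B_b$ consists of $m$ members of $\mathcal F_b$.*

*Proof.* We show by induction that $B_t$ either contains $\mathcal F_t$ or consists of $m$ of its members. This holds at level $a$. In the first case, all members of $\mathcal F_{t+1}$ are candidates. In the second case, at least $m$ are, since a $(t+1)$-set has only $t+1$ subsets of size $t$. Condition 2 completes the step. ∎

### A Minimum Distance

**Proof of Lemma 1.** For a graph $G$ containing a $k$-clique, let $D(G)$ be its number of dead $t$-cliques and let $Z(G)$ be the intersection of its $k$-cliques. Two vertices are *twins* if they have the same neighborhood. Choose such a $G$ on $n$ vertices to maximize first $D(G)$, then $|Z(G)|$, then the number of twin pairs. Write $Z=Z(G)$ and $z=|Z|$.

*Step 1: non-adjacent vertices $u,v\notin Z$ are twins.* Suppose they are not. Form $G'$ by giving $v$ the neighborhood of $u$. Since $v\notin Z$, the graph $G'$ still contains a $k$-clique.

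Each $k$-clique of $G'$ either avoids $v$ and is a clique of $G$, or becomes a clique of $G$ when $v$ is replaced by $u$. Hence $Z\subseteq Z(G')$, and every dead clique of $G$ that avoids $v$ is dead in $G'$. Each dead clique through $u$ also has a dead copy through $v$. Thus $D(G')\ge D(G)-D_v+D_u$, where $D_x$ counts the dead $t$-cliques of $G$ through $x$.

The same holds with $u$ and $v$ exchanged, so maximality gives $D_u=D_v$. We may therefore assume that $u$ has at least as many twins as $v$. Twin pairs not involving $v$ survive in $G'$, and $v$ has more twins than before. This contradicts the choice of $G$.

*Step 2: structure.* By Step 1, the vertices outside $Z$ split into classes of twins, and different classes are completely joined. If $Z=\emptyset$, then $G$ is complete multipartite with at least $k$ parts, and $D(G)=0$. So assume $z\ge1$.

Let $I_0$ be the set of classes joined to all of $Z$, and let $I_1$ be the other classes. Every $k$-clique consists of $Z$ and vertices from distinct classes in $I_0$, so $z+|I_0|\ge k$. Equality holds, because otherwise some $k$-clique would omit a vertex of $Z$.

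For non-empty $J\subseteq I_1$, let $M(J)\ne\emptyset$ be the set of vertices of $Z$ that are non-adjacent to some class in $J$. Take $Z\setminus M(J)$ and one vertex from each class in $I_0\cup J$. This is a clique of size $k+|J|-|M(J)|$. It does not contain $Z$, so its size is less than $k$. Hence

$$|M(J)|\ge|J|+1. \tag{1}$$

In particular, $|I_1|\le z-1$.

*Step 3: counting.* Build a complete multipartite graph $H$ as follows. Discard one vertex of $Z$, add one other vertex of $Z$ to each class in $I_1$, and make the remaining vertices of $Z$ singleton parts. Then $H$ has $n-1$ vertices and $|I_0|+z-1=k-1$ parts.

Let $X$ be a dead $t$-clique of $G$, let $Y=X\setminus Z$, and let $J$ be the set of classes in $I_1$ that meet $Y$. Then $J\neq\emptyset$, since otherwise $X$ would be live. By (1), the number of choices of $X$ for a given $Y$ is at most

$$\binom{z-|M(J)|}{t-|Y|}\le\binom{z-1-|J|}{t-|Y|}.$$

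The right side is the number of $t$-cliques of $H$ whose part outside $Z$ is $Y$. In addition, $H$ has at least $\binom{k-1}{t}$ cliques of size $t$ that use only $Z$ and classes in $I_0$.

So $H$ has at least $D(G)+\binom{k-1}{t}$ cliques of size $t$. Balancing the parts of $H$ does not decrease this count, so it is at most $T_t(n-1)$. ∎

**Proof of Theorem 1.** *The case $m\ge W(n,k)$.* Use the graph of Section 3.1. There is a live candidate at level 2. Suppose that there is a live candidate at level $t<k$, but $B_t$ contains none. Then $B_t$ consists of $m$ sets that score at least the optimal value, so these are $m$ dead $t$-cliques. This contradicts Lemma 1. Hence $B_t$ contains a live clique, which yields a live candidate at level $t+1$. At level $k$, a live candidate is an optimal solution.

*The case $m<W(n,k)$.* The ratio is at least $1/2$ by Theorem 1 of Zhong, Shati, and Cohen (2024). Indeed, fewer than $k$ plans cannot come closer than half the optimal value to all $k$ optimal plans. So the best score in the beam never drops below half the optimal value.

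For the upper bound, fix $q\ge2$. Take disjoint action sets $U,E_0,\dots,E_{k-1}$ with $|U|=2q^2$ and $|E_i|=q$. The pool contains the plans $o_i=U\cup E_i$ for $0\le i<k$. It also contains $n-k$ *decoys*, divided as equally as possible into classes $1,\dots,k-1$. A decoy of class $i$ consists of $U\cup E_0\cup E_i$ and one private action. With $L=2q^2+2q$, the distances are as follows.

| Pair | Distance |
|---|---|
| $o_i$ and $o_j$ | $\delta:=2q/L$ |
| decoy of class $i$ and $o_0$ or $o_i$ | $(q+1)/(L+1)$ |
| two decoys of the same class | $2/(L+2)$ |
| decoys of different classes | $(2q+2)/(L+q+2)$ |
| decoy of class $i$ and $o_j$, $j\ne0,i$ | $(3q+1)/(L+q+1)$ |

The last two values exceed $\delta$, because $L>q^2+2q$. The second and third are at most $\frac{q+1}{2q}\delta<\delta$.

Consider the graph of pairs at distance at least $\delta$. Without $o_0$, it is the balanced complete $(k-1)$-partite graph whose $i$-th part is $o_i$ together with class $i$. The plan $o_0$ is joined only to $o_1,\dots,o_{k-1}$. So $O=\{o_0,\dots,o_{k-1}\}$ is the only $k$-clique, and every other $k$-set has value at most $\frac{q+1}{2q}\delta$.

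The dead $t$-cliques are the $t$-cliques containing a decoy, and there are $T_t(n-1)-\binom{k-1}{t}$ of them. They score at least $\delta$, and all other $t$-sets score at most $\delta$. Break ties in favor of dead cliques.

Since $m<W(n,k)$, there is a least level $t<k$ with at least $m$ dead $t$-cliques. Every dead clique of size at least 3 contains a dead clique with one plan fewer. By induction, all dead cliques are kept at the levels before $t$, and all dead $t$-cliques are candidates. So every member of $B_t$ contains a decoy, and so does the output. Letting $q\to\infty$ gives ratio $1/2$.

*The formula for $n>(k-1)^2$.* Every part now has at least $k-1$ vertices. For $t<k-1$, each dead $t$-clique in the graph above lies in at least $k-1\ge t+1$ dead $(t+1)$-cliques. The count is therefore largest at $t=k-1$, where it equals $T_{k-1}(n-1)-1$. ∎

**Proof of Proposition 1.** Choose large positive integers $L,q$ with $2q/(L+2q)=\delta$. Take disjoint action sets $U,E_1,\dots,E_{k-1}$ with $|U|=L$ and $|E_i|=2q$. Split $E_1$ into halves $E'$ and $E''$. The pool contains $x=U\cup E'$, $y=U\cup E''$, and $n-2$ further plans in $k-1$ balanced classes. Class $i$ consists of different orderings of $U\cup E_i$.

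We have $d(x,y)=\delta$. Both $x$ and $y$ are at distance $\delta/2$ from class 1, and at distance $3q/(L+3q)>\delta$ from the other classes. Distances within a class are zero. Different classes are at distance $4q/(L+4q)$, which is strictly larger than all the other distances. The optimum is $\delta$, attained by $x$, $y$, and one plan from each of the classes $2,\dots,k-1$.

Apply Lemma 3 for $2\le t\le k-1$, where $\mathcal F_t$ consists of the sets of $t$ plans from distinct classes. Condition 3 holds because each class has at least $k-1$ plans. Since $|\mathcal F_{k-1}|=T_{k-1}(n-2)\ge m$, every member of $B_{k-1}$ has one plan from each class. Its best extension adds $x$ or $y$ and has value $\delta/2$. ∎

### B Sum of Distances

Write $h=h_{sum}$, and let $d(X,Y)$ be the sum of the distances between disjoint sets $X$ and $Y$. The next lemma is the inequality behind the greedy analyses of Birnbaum and Goldman (2006) and Borodin, Lee, and Ye (2012). We include a proof for completeness.

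**Lemma 4.** *If $|O|=k$ and $1\le|S|=t<k$, then some $\pi\in O\setminus S$ has $d(\{\pi\},S)\ge t\,h(O)/(k(k-1))$.*

*Proof.* Summing triangle inequalities gives $|Y|\,h(X)\le(|X|-1)\,d(X,Y)$ for disjoint $X,Y$. Let $P=S\cap O$, $Q=S\setminus O$ and $Z=O\setminus S$, with sizes $p,q,z$. Let $\sigma=d(S,Z)$. It suffices to show $h(O)\le k(k-1)\sigma/(zt)$.

Since $z\,h(P)\le(p-1)\,d(P,Z)$, we have $h(O)\le\frac{k-1}{z}d(P,Z)+h(Z)$. This suffices if $z=1$. For $z\ge2$, we use $d(P,Z)\le\sigma-q\,h(Z)/(z-1)$ to obtain

$$h(O)\le\frac{(k-1)\sigma}{z}+h(Z)\left(1-\frac{(k-1)q}{z(z-1)}\right).$$

If the bracket is not positive, we are done. Otherwise, substituting $h(Z)\le(z-1)\sigma/t$ gives

$$h(O)\le\frac{\sigma}{zt}\big((k-1)p+z(z-1)\big)\le\frac{k(k-1)\sigma}{zt}.\qquad∎$$

**Proof of Theorem 2(a).** Let $O$ be optimal and let $\mu=h(O)/\binom k2$. Under either hypothesis, all $(j+1)$-sets are candidates at level $j+1$. By averaging over subsets of $O$, the best of them scores at least $\mu\binom{j+1}{2}$. By Lemma 4, the best score rises by at least $t\mu/2$ from level $t$ to level $t+1$. The output therefore has value at least

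$$\mu\binom{j+1}{2}+\frac\mu2\left(\binom k2-\binom{j+1}{2}\right).$$

Dividing by $\mu\binom k2$ gives the claim. ∎

**The instances for (b) and (c).** The pool has five disjoint parts $O,C,F,R,J$. Their sizes satisfy $|O|=k$, $|C|=s\ge1$ and $|F|,|J|\ge2k$. The part $R$ carries a graph. Define a *base distance* $d_0$ as follows:

- $d_0=2$ inside $O$, inside $C$, between $C$ and $F$, and on the edges of $R$;
- $d_0=0$ inside $F$;
- $d_0=1$ for all other pairs.

This is a metric, because $F$ acts as a single point and all other distances are 1 or 2.

To control ties, let $p=4$ on pairs that lie inside $C$ or meet $J$. Let $p=2$ inside $O$, and $p=3$ on all other pairs. This is also a metric. We use $d=d_0+\eta p$ with $0<\eta<1/k^2$. Sets of equal size at most $k$ are then ranked first by their $d_0$-sum and then by their $p$-sum.

**Lemma 5.** *Suppose that, for some $t\le k$, the beam $B_t$ consists of $m$ sets, each made of $C$, $f$ plans of $F$, and $u$ plans of $J$. Then the ratio of the output to the optimum is at most $\frac12+\frac{s^2}{k(k-1)}+2\eta$.*

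*Proof.* All members of $B_t$ have the same score. Let $t<k$. Adding a plan of $O$, $R$ or $J$ raises the $d_0$-sum by $t$. Adding a plan of $F$ raises it by $2s+u$. The $p$-sum rises by $4t$ for a plan of $J$, and by strictly less for any other plan.

So the best extensions are either exactly those by $F$ or exactly those by $J$. Each member of $B_t$ has at least $2k-t\ge t+1$ of them, so there are at least $m$ distinct best candidates. The hypothesis thus holds at level $t+1$, and by induction at level $k$.

If the output contains $f$ plans of $F$, its $d_0$-sum is

$$\binom k2+\binom s2+sf-\binom f2\le\binom k2+s^2.$$

Its $p$-sum is at most $4\binom k2$, while $h(O)\ge2\binom k2$. ∎

**Proof of Theorem 2(c).** Take $s=1$, $R=\emptyset$, $|J|=2k$ and $|F|=n-3k-1$. Then $|F|\ge\max(m,2k)$. The pairs between $C$ and $F$ are strictly the best pairs, so they fill $B_2$. Apply Lemma 5 and let $\eta\to0$. Part (a) with $j=1$ gives the matching lower bound. ∎

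**Proof of Theorem 2(b).** If $k\le5j+1$, the claimed bound exceeds 1. So assume $k\ge5j+2$. Set

$$r=2j,\qquad s=2r+1=4j+1,\qquad N=\lfloor(n-k-s)/3\rfloor.$$

Let $|R|=|F|=N$, and put the remaining plans in $J$. Choose the graph on $R$ so that:

- **(R1)** for $0\le i<r$, any $i$ vertices have at least $N^{1-i/r}/2$ common neighbors;
- **(R2)** for $a\le k$, any $a$ vertices span at most $ra$ edges.

For large $N$, a random graph with edge probability $N^{-1/r}$ has both properties with positive probability. For (R1), a Chernoff bound gives failure probability $\exp(-\Omega(N^{1/r}))$ for each of polynomially many sets. For (R2), the expected number of violating $a$-sets is $O(N^aN^{-(ra+1)/r})=O(N^{-1/r})$.

Define the *loss* of a set as the sum of $2-d_0$ over its pairs. Among sets of equal size, smaller loss means a higher score. A set of loss zero and size at least 2 lies inside $O$, inside $R$, or inside $C\cup F$. In the last two cases, we call it *pure*.

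*Step 1: every member of $B_r$ is pure.* Apply Lemma 3 to the pure $t$-sets, for $2\le t\le r$. They beat subsets of $O$ on the $p$-sum, and all other sets on loss. For $t<r$, a pure set has at least $t+1$ pure extensions. In $R$ this follows from (R1), and in $C\cup F$ it follows from $s-t\ge t+1$. By (R1), the number of pure $r$-sets is at least

$$\frac1{r!}\prod_{i=0}^{r-1}\frac{N^{1-i/r}}2=\frac{N^{j+1/2}}{2^r\,r!},$$

which exceeds $n^j\ge m$ for large $n$. Consequently, every later candidate contains a pure $r$-set.

*Step 2: $C\in B_s$.* For $2\le t\le s$, the $t$-subsets of $C$ are strictly better than all other $t$-sets. By induction, each $B_t$ contains one of them.

*Step 3: $B_{s+j+1}$ consists of $m$ sets, each made of $C$ and $j+1$ plans of $F$.* For $1\le i\le j+1$ and $t=s+i$, let $\mathcal F_t$ consist of the sets made of $C$ and $i$ plans of $F$. These have loss $i(i-1)$.

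Conditions 1 and 3 of Lemma 3 hold by Step 2 and because $N$ is large. Also $|\mathcal F_{s+j+1}|=\binom N{j+1}>n^j$ for large $n$. It remains to show that every other candidate $X$ at level $t$ has loss greater than $i(i-1)$. By Step 1, there are two cases. Note that $r>i-1$.

*Case 1: $a=|X\cap R|\ge r$.* Each pair between $X\cap R$ and $X\setminus R$ contributes 1 to the loss, and so does each non-edge in $X\cap R$. By (R2), the loss is at least

$$\ell(a)=a(t-a)+\binom a2-ra.$$

This function is concave in $a$, so its minimum on $[r,t]$ is at an endpoint. Using $t=2r+1+i$, we get

$$\ell(r)=r\left(\tfrac{r+1}2+i\right)>i(i-1),\qquad \ell(t)=\tfrac{ti}2>i(i-1).$$

*Case 2: $|X\cap(C\cup F)|\ge r$.* Let $b=|X\setminus(C\cup F)|$.

- If $b=0$, then $X$ omits a plan of $C$. It therefore has more than $i$ plans of $F$, and its loss is at least $(i+1)i$.
- If $b\ge i$, the pairs with exactly one end in $C\cup F$ already have loss at least $ri>i(i-1)$.
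- If $1\le b<i$, then $X$ has at least $i-b$ plans of $F$. Its loss is at least

$$b(t-b)+(i-b)(i-b-1)=i(i-1)+b(s-i+1)>i(i-1).$$

This proves Step 3. Since $s+j+1\le k$, Lemma 5 applies. Letting $\eta\to0$ completes the proof. No step depends on how ties are broken. ∎

### C The Size-Ordered Scan

Identify plans with their action sets. We use the Dice distance

$$e(x,y)=\frac{|x\triangle y|}{|x|+|y|}=\frac{d(x,y)}{2-d(x,y)},$$

which is an increasing function of the stability distance. Put $\theta=\delta/(2-\delta)$. Then $d=\delta$ corresponds to $e=\theta$, and $d=\varphi(\delta)$ corresponds to $e=\theta/2$.

**Proof of Lemma 2.** We have $e(x,y)<\theta/2$ and $e(x,z)<\theta/2$. Since $2|x|\le|y|+|z|$,

$$|y\triangle z|\le|x\triangle y|+|x\triangle z|<\frac\theta2\big(2|x|+|y|+|z|\big)\le\theta\big(|y|+|z|\big).$$

Hence $e(y,z)<\theta$, that is, $d(y,z)<\delta$. ∎

**Proof of Theorem 3.** Let $o_1,\dots,o_k$ be the plans of $O$ in scan order. Suppose that the algorithm has scanned $o_i$. For each $l\le i$, some accepted plan comes no later than $o_l$ and is at distance less than $\varphi(\delta)$ from it. This plan is $o_l$ itself if $o_l$ was accepted.

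By Lemma 2, no accepted plan can play this role for two members of $O$. So at least $i$ plans have been accepted. If the algorithm stops before $o_i$, it has already accepted $k$ plans. The bounds on diversity and on the number of distance evaluations follow from step 3 of the algorithm. ∎

**Proof of Corollary 1.** We try every positive pairwise distance as the value of $\delta$ and return the best set found. We also try the $k$ plans of highest quality, which are optimal if $\delta=0$. So assume $\delta>0$, and write $G=\alpha g(O)$ and $H=\beta\delta$.

(a) If $\alpha=0$, Theorem 3 applies directly. For $g_{min}$, we also try every plan quality as a threshold and discard the plans below it. The threshold $g_{min}(O)$ keeps all of $O$, so the output $S$ has $g_{min}(S)\ge g_{min}(O)$. For $g_{sum}$ with costs ordered by size, quality is non-increasing along the scan. Theorem 3 then gives $g_{sum}(S)\ge g_{sum}(O)$. In each case the value is at least

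$$G+\frac{2H}{4-\delta}\ge\frac{2}{4-\delta}(G+H).$$

(b) Algorithm 1 gives a set of value $f_1\ge2H/(4-\delta)$. We also scan by non-increasing quality with threshold $\delta/2$. The proof of Theorem 3 applies to this scan, with the triangle inequality in place of Lemma 2. It gives a set of value $f_2\ge G+H/2$. Therefore

$$\max(f_1,f_2)\ge\frac{4-\delta}{8-\delta}f_1+\frac4{8-\delta}f_2\ge\frac4{8-\delta}(G+H).\qquad∎$$

**Proof of Theorem 4.** It is NP-complete to decide whether the edges of a graph can be partitioned into triangles (Holyer 1981). We may assume that the graph has $3k$ edges and more than $k$ triangles, since the other cases are easy to decide.

Because $\delta\le4/5$, we have $\theta\le2/3$. So there are integers $q\ge1$ and $L\ge0$ with $2q/(L+3q)=\theta$. Give each vertex its own $q$ unit-cost actions, and take $L$ further common unit-cost actions. Each triangle defines a plan consisting of the common actions and the actions of its three vertices. All plans have size and cost $L+3q$.

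Two triangles that share an edge have $e=q/(L+3q)=\theta/2$, so their stability distance is $\varphi(\delta)$. Two edge-disjoint triangles share at most one vertex, so $e\ge\theta$ and their distance is at least $\delta$. Hence the optimum is at least $\delta$ if there are $k$ edge-disjoint triangles, that is, a partition of the edges. Otherwise it is at most $\varphi(\delta)$. ∎
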